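\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\bz}{\bar z}

\begin{document}

\title{MAP Estimators for Gaussian Priors and the\\ Barycentres of Small Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We consider a probability measure on a separable Banach space with
  density proportional to $\exp(-\Phi)$ with respect to a centred Gaussian
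  measure.  A theorem stated by Dashti, Law, Stuart and Voss, and first
  proved in full by Lambley, says that the centres of the most likely
  small balls converge along a subsequence to a \emph{maximum a
  posteriori} (MAP) estimator, and that the MAP estimators are the
  minimisers of the Onsager-Machlup functional.  We give a short proof
  based on translating a ball by its Gaussian barycentre.  One application
  of Jensen's inequality bounds the mass of a ball from both sides, and
  one compactness argument then gives the theorem.  From Gaussian measure
  theory we need only the Cameron-Martin formula, the compact embedding of
  the Cameron-Martin space and Anderson's inequality.  The proof
  identifies the Onsager-Machlup functional along the way, and it covers
  degenerate priors and continuous potentials which are unbounded below.
\end{abstract}


\section{Introduction}

Let $\mu_0$ be a centred Gaussian measure on a separable Banach space $X$,
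with Cameron-Martin space $E$.  When $\mu_0$ serves as the prior in a
Bayesian inverse problem, the posterior is a measure
\begin{equation}\label{e:mu}
  \mu(\ud u)=\frac1Z\,\e^{-\Phi(u)}\,\mu_0(\ud u),
  \qquad Z=\int_X\e^{-\Phi(u)}\,\mu_0(\ud u).
\end{equation}
There are two natural ways to single out a most likely point of $\mu$.
The probabilistic one asks for a point around which small balls have
asymptotically the largest possible mass; such a point is called a MAP
estimator.  The variational one is to minimise
\begin{equation}\label{e:I}
  I(u)=
  \begin{cases}
    \Phi(u)+\frac12\|u\|_E^2, & u\in E,\\
    +\infty, & u\in X\setminus E.
  \end{cases}
\end{equation}
The main theorem of Dashti, Law, Stuart and Voss \cite[Theorem~3.5 and
Corollary~3.10]{DLSV13} says that both problems have solutions, that the
solutions are the same, and that the centres of balls of maximal mass
converge to one of them along a subsequence as the radius tends to zero.
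The purpose of this article is to give a simple proof.

The idea can be seen for the standard Gaussian measure $\mu_0$ on $\R^d$.
Let $B$ be a ball for some norm, let $B_0$ be its translate centred at the
origin, and let $b$ be the barycentre of $\mu_0$ conditioned on $B$.  By
Jensen's inequality,
\begin{equation}\label{e:idea}
  \mu_0(B-h)=\int_B\e^{\la h,u\ra-\frac12|h|^2}\mu_0(\ud u)
  \ge\e^{\la h,b\ra-\frac12|h|^2}\mu_0(B).
\end{equation}
If $B=B_0$ then $b=0$, and we obtain the lower bound
$\mu_0(B_0-h)\ge\e^{-|h|^2/2}\mu_0(B_0)$.  For general $B$ we take $h=b$.
Since $B_0$ has the largest mass among its translates, we obtain the
matching upper bound $\mu_0(B)\le\e^{-|b|^2/2}\mu_0(B_0)$.

In infinite dimensions the usual obstacle is that $E$ is a null set, so
that a typical point of $B$ is not an admissible shift.  The barycentre of
$B$, however, lies in $E$ by the Riesz representation theorem, and so
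\eqref{e:idea} can be used exactly as before.  The barycentres of likely
balls are then bounded in $E$, and the direct method of the calculus of
variations applies to them.

The remaining sections have the following contents:
\begin{itemize}
\item section~\ref{s:setup} states the three facts about $\mu_0$ that we
  use, and the hypotheses on $\Phi$;
\item section~\ref{s:MAP} contains the theorem and its complete proof;
\item section~\ref{s:Lip}, which is not needed for the theorem, records an
  error bound at positive radius for Lipschitz potentials.
\end{itemize}

It remains to place the argument in the literature.  The proof in
\cite{DLSV13} proceeds by finite dimensional approximation and separate
treatment of several modes of convergence.  Parts of it require $X$ to be
a Hilbert space, and the gaps remaining in that case were closed by
Kretschmann \cite{Kre23} and by Klebanov and Wacker \cite{KW23}, who also
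treated diagonal priors on $\ell^p$.  The existence of a ball of maximal
mass for each radius is taken for granted in \cite{DLSV13}, and can fail
for general measures \cite{LS23,Sch24}.  We follow \cite{KW23} in allowing
approximate maximisers as well as exact ones.

The closest work to ours, and the simplest complete proof known to us, is
that of Lambley \cite{Lam23}, who settled the general Banach space case.
His key estimate \cite[Proposition~3.1]{Lam23} is an upper bound for
shifted balls which comes from \cite[Proposition~11.19]{GV17}; see also
\cite{KLL94}.  It is proved by translating the ball by its point of least
Cameron-Martin norm.  One must then show that a measurable linear
functional is nonnegative almost everywhere on the translated ball, which
is done with a variational inequality, the almost sure series expansion of
a Gaussian vector in $X$, and an almost everywhere convergent subsequence.
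The theorem is deduced by combining this estimate with the known
Onsager-Machlup limit for $\mu_0$, a comparison of balls with moving and
fixed centres, the characterisation of weak modes in \cite{AKLS22}, and a
dichotomy between weak and strong modes.

With the barycentre only the \emph{mean} of the linear functional matters,
and that mean is known by definition.  The sign argument and the series
expansion therefore disappear.  Because \eqref{e:idea} also gives the
matching lower bound, we can compute the asymptotics of the largest ball
mass directly.  The Onsager-Machlup limit and the statements about weak
modes then become consequences of the proof, not ingredients of it.

The two bounds in Lemma~\ref{l:balls} are not themselves new.  The upper
bound is a form of the estimate just discussed.  The lower bound is
classical \cite{Bor77}, and its proof by Jensen's inequality is standard;
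see, for example, \cite[Lemma~3.5]{LST26}.  The fact that recentring a
convex body in $\R^d$ at its barycentre increases its Gaussian measure was
used in discrepancy theory by Dadush, Garg, Lovett and Nikolov
\cite[Lemma~36]{DGLN16}.  Obtaining compactness by approximating the
centres with a sequence bounded in $E$ is the idea of
\cite[Corollaries~3.2 and~3.3]{Lam23}.  Our contribution is to apply
recentring to the MAP problem in a Banach space, and to reduce the whole
proof to Lemmas~\ref{l:balls} and~\ref{l:limits}.


\section{Set-up}\label{s:setup}

Let $X$ be a real separable Banach space with dual $X^*$, and write
$B^\delta(z)=\{u\in X:\|u-z\|_X<\delta\}$.  (Closed balls can be used
instead without any change to the proofs.)  The centred Gaussian measure
$\mu_0$ need not have full support.  We use the following textbook facts.

\begin{itemize}
\item[(G1)] \emph{Compact embedding} \cite[Corollary~3.2.4]{Bog98}.  The
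  inclusion of the Hilbert space $E$ into $X$ is a compact operator.  We
  denote its norm by $\kappa$, so that $\|h\|_X\le\kappa\|h\|_E$.
\item[(G2)] \emph{Cameron-Martin formula} \cite[Section~2.4 and
  Theorem~3.2.3]{Bog98}.  There is a linear isometry $h\mapsto\hat h$ from
  $E$ onto the closure of $X^*$ in $L^2(\mu_0)$, characterised by
  $f(h)=\int f\hat h\,\ud\mu_0$ for all $f\in X^*$.  For $h\in E$ and
  Borel sets $A\subset X$,
  \begin{equation*}
    \mu_0(A-h)=\int_A\exp\Bigl(\hat h(u)-\frac12\|h\|_E^2\Bigr)\,\mu_0(\ud u).
  \end{equation*}
\item[(G3)] \emph{Anderson's inequality} \cite[Theorem~2.8.10]{Bog98}.
  For all $z\in X$ and $\delta>0$ we have
  $\mu_0(B^\delta(z))\le\mu_0(B^\delta(0))$.
\end{itemize}
All three are also used in \cite{DLSV13} and \cite{Lam23}.  Countably many
balls of radius $\delta$ cover $X$, so (G3) shows that
$\mu_0(B^\delta(0))>0$.

\begin{assumption}\label{a:Phi}
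  The potential $\Phi\colon X\to\R$ is continuous, the constant $Z$ in
  \eqref{e:mu} is finite, and there are $M\in\R$ and $\eta\ge0$ with
  $\eta\kappa^2<\frac12$ such that
  \begin{equation}\label{e:growth}
    \Phi(u)\ge M-\eta\|u\|_X^2\qquad\text{for all }u\in X.
  \end{equation}
\end{assumption}

In \cite[Theorem~3.5]{DLSV13} the potential is bounded below and Lipschitz
on bounded sets, so Assumption~\ref{a:Phi} holds with $\eta=0$.  The
setting of \cite[Theorem~1.1]{Lam23}, where a bound \eqref{e:growth} is
required for every $\eta>0$, is also included.  We define $I$ by
\eqref{e:I} and set $\e^{-\infty}=0$.  By \eqref{e:growth} we have
$M\le\inf I\le\Phi(0)$.

\begin{remark}
  The value $\eta\kappa^2=\frac12$ cannot be allowed.  Take $X=\R$ with
  the standard Gaussian measure, so that $\kappa=1$, and let
  $\Phi(u)=-\frac12u^2-\log p(u)$, where $p$ is a positive, bounded,
  continuous probability density which does not attain its supremum.  Then
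  \eqref{e:growth} holds with $\eta=\frac12$, but $I=-\log p$ has no
  minimiser.
\end{remark}


\section{MAP estimators as Onsager-Machlup minimisers}\label{s:MAP}

For $\delta>0$ and $z\in X$ put
\begin{equation*}
  J^\delta(z)=\mu\bigl(B^\delta(z)\bigr),\qquad
  J^\delta_*=\sup_{z\in X}J^\delta(z)\in(0,1].
\end{equation*}

\begin{defn}\label{d:MAP}
  A point $z\in X$ is a \emph{MAP estimator} for $\mu$ if
  $J^\delta(z)/J^\delta_*\to1$ as $\delta\to0$.
\end{defn}

This is \cite[Definition~3.1]{DLSV13}, written so that it makes sense
whether or not the supremum is attained.

\begin{theorem}\label{t:MAP}
  Under Assumption~\ref{a:Phi} the following hold.
  \begin{itemize}
  \item[i)] The functional $I$ attains its minimum, and for every $z\in X$
    \begin{equation}\label{e:main}
      \lim_{\delta\to0}\frac{J^\delta(z)}{J^\delta_*}
      =\exp\bigl(\min I-I(z)\bigr).
    \end{equation}
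    In particular MAP estimators exist, and they are exactly the
    minimisers of $I$.
  \item[ii)] Let $\delta_n\to0$ and let $z_n\in X$ satisfy
    $J^{\delta_n}(z_n)/J^{\delta_n}_*\to1$.  Then $\{z_n\}$ has a
    subsequence converging strongly in $X$.  The limit of any such
    subsequence lies in $E$, minimises $I$ and is a MAP estimator.
  \end{itemize}
\end{theorem}

Sequences as in ii) exist for every choice of radii $\delta_n\to0$.  If
$z^\delta$ maximises $J^\delta$, then ii) with $z_n=z^{\delta_n}$ gives
Theorem~3.5 of \cite{DLSV13}, and i) contains Corollary~3.10 of that
paper.

Two lemmas precede the proof.  The first concerns the prior alone and is
the infinite dimensional form of \eqref{e:idea}.

\begin{lemma}\label{l:balls}
  Let $\delta>0$.
  \begin{itemize}
  \item[a)] For every $h\in E$,
    \begin{equation*}
      \mu_0\bigl(B^\delta(h)\bigr)\ge\e^{-\frac12\|h\|_E^2}\,\mu_0\bigl(B^\delta(0)\bigr).
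    \end{equation*}
  \item[b)] For every $z\in X$ with $\mu_0(B^\delta(z))>0$ there is
    $b\in E$ with $\|b-z\|_X\le\delta$ and
    \begin{equation*}
      \mu_0\bigl(B^\delta(z)\bigr)\le\e^{-\frac12\|b\|_E^2}\,\mu_0\bigl(B^\delta(0)\bigr).
    \end{equation*}
  \end{itemize}
\end{lemma}

\begin{proof}
  Suppose that $\mu_0(B^\delta(z))>0$ and let $\nu$ be $\mu_0$ conditioned
  on $B^\delta(z)$.  Since $\ud\nu/\ud\mu_0$ is bounded,
  $h\mapsto\int\hat h\,\ud\nu$ is a bounded linear functional on $E$.
  Hence there is $b\in E$ with
  \begin{equation*}
    \int\hat h\,\ud\nu=\la h,b\ra_E\qquad\text{for all }h\in E.
  \end{equation*}
  By (G2) every $f\in X^*$ is of the form $\hat h$, and therefore
  $\int f\,\ud\nu=\int f\hat b\,\ud\mu_0=f(b)$.  That is, $b$ is the
  barycentre of $\nu$.  In particular
  $|f(b-z)|\le\delta\|f\|_{X^*}$ for all $f\in X^*$, so
  $\|b-z\|_X\le\delta$.  The Cameron-Martin formula and Jensen's
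  inequality give, for all $h\in E$,
  \begin{equation}\label{e:jensen}
    \frac{\mu_0(B^\delta(z-h))}{\mu_0(B^\delta(z))}
    =\int\exp\Bigl(\hat h-\frac12\|h\|_E^2\Bigr)\,\ud\nu
    \ge\exp\Bigl(\la h,b\ra_E-\frac12\|h\|_E^2\Bigr).
  \end{equation}
  For a), take $z=0$, so that $\nu$ is symmetric and $b=0$, and replace
  $h$ by $-h$.  For b), take $h=b$ and bound the numerator on the left by
  (G3).
\end{proof}

The second lemma takes the limit $\delta\to0$ in these bounds.  It is
stated for the rescaled mass
\begin{equation*}
  Q^\delta(z)=\frac{Z\,J^\delta(z)}{\mu_0(B^\delta(0))}
  =\frac1{\mu_0(B^\delta(0))}\int_{B^\delta(z)}\e^{-\Phi(u)}\,\mu_0(\ud u).
\end{equation*}

\begin{lemma}\label{l:limits}
  Under Assumption~\ref{a:Phi} the following hold.
  \begin{itemize}
  \item[a)] $\liminf_{\delta\to0}Q^\delta(z)\ge\e^{-I(z)}$ for every $z\in X$.
  \item[b)] If $\delta_n\to0$, $z_n\in X$ and
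    $Q^{\delta_n}(z_n)\to c\in(0,\infty]$, then a subsequence of $\{z_n\}$
    converges strongly in $X$ to a point $\bz\in E$ with $c\le\e^{-I(\bz)}$.
  \end{itemize}
\end{lemma}

\begin{proof}
  a) For $z\notin E$ there is nothing to prove.  For $z\in E$ combine
  Lemma~\ref{l:balls}\,a) with the continuity of $\Phi$ at $z$.

  b) After discarding finitely many terms, all the balls
  $B^{\delta_n}(z_n)$ have positive measure.  Let $b_n\in E$ be the points
  given by Lemma~\ref{l:balls}\,b), and let $\varphi_n$ be the infimum of
  $\Phi$ over $B^{\delta_n}(z_n)$.  Then
  \begin{equation}\label{e:upper}
    Q^{\delta_n}(z_n)\le\exp\Bigl(-\varphi_n-\frac12\|b_n\|_E^2\Bigr).
  \end{equation}
  Every point of $B^{\delta_n}(z_n)$ is within distance $2\delta_n$ of
  $b_n$, so \eqref{e:growth} gives
  \begin{equation*}
    \varphi_n\ge M-\eta\bigl(\kappa\|b_n\|_E+2\delta_n\bigr)^2.
  \end{equation*}
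  As $\eta\kappa^2<\frac12$, the right-hand side of \eqref{e:upper} tends
  to zero along any subsequence on which $\|b_n\|_E\to\infty$.  Since
  $c>0$, the sequence $\{b_n\}$ is therefore bounded in $E$.

  Pass to a subsequence along which $b_n$ converges weakly in $E$ to some
  $\bz\in E$.  Then $\|\bz\|_E\le\liminf\|b_n\|_E$, and $b_n\to\bz$ in $X$
  by (G1).  Hence $z_n\to\bz$ in $X$, and $\varphi_n\to\Phi(\bz)$ by
  continuity of $\Phi$ at $\bz$.  Letting $n\to\infty$ in \eqref{e:upper}
  gives $c\le\e^{-I(\bz)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:MAP}]
  i) Fix $z\in X$.  If $\limsup_{\delta\to0}Q^\delta(z)$ is positive, then
  Lemma~\ref{l:limits}\,b) with $z_n=z$ shows that it is at most
  $\e^{-I(z)}$.  Together with Lemma~\ref{l:limits}\,a) this gives
  \begin{equation}\label{e:pointwise}
    \lim_{\delta\to0}Q^\delta(z)=\e^{-I(z)}.
  \end{equation}
  Let $Q^\delta_*=\sup_{z\in X}Q^\delta(z)$ and
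  $c=\limsup_{\delta\to0}Q^\delta_*$.  By \eqref{e:pointwise} we have
  $\liminf_{\delta\to0}Q^\delta_*\ge\e^{-\inf I}$, so $c>0$.  Choose
  $\delta_n\to0$ and $z_n\in X$ with $Q^{\delta_n}(z_n)\to c$.  The point
  $\bz$ from Lemma~\ref{l:limits}\,b) satisfies
  \begin{equation*}
    \e^{-\inf I}\le\liminf_{\delta\to0}Q^\delta_*
    \le\limsup_{\delta\to0}Q^\delta_*
    \le\e^{-I(\bz)}\le\e^{-\inf I}.
  \end{equation*}
  Thus $\bz$ minimises $I$, and
  \begin{equation}\label{e:sup}
    \lim_{\delta\to0}Q^\delta_*=\e^{-\min I}.
  \end{equation}
  Since $J^\delta(z)/J^\delta_*=Q^\delta(z)/Q^\delta_*$, dividing
  \eqref{e:pointwise} by \eqref{e:sup} proves \eqref{e:main}.

  ii) By \eqref{e:sup} the hypothesis says that
  $Q^{\delta_n}(z_n)\to\e^{-\min I}$.  By Lemma~\ref{l:limits}\,b), every
  subsequence of $\{z_n\}$ has a further subsequence converging in $X$ to
  a point $\bz\in E$ with $I(\bz)\le\min I$.  Such a point is a MAP
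  estimator by i).
\end{proof}

Taking the quotient of \eqref{e:main} at two points shows that $I$ is the
Onsager-Machlup functional of $\mu$, which recovers
\cite[Theorem~3.2]{DLSV13}.

\begin{corollary}\label{c:OM}
  Under Assumption~\ref{a:Phi}, for all $z_1\in X$ and $z_2\in E$,
  \begin{equation*}
    \lim_{\delta\to0}\frac{J^\delta(z_1)}{J^\delta(z_2)}
    =\exp\bigl(I(z_2)-I(z_1)\bigr).
  \end{equation*}
\end{corollary}

\begin{remark}
  The remaining equivalences in \cite[Theorem~1.1]{Lam23} also follow.  A
  point $z$ in the support of $\mu$ is a \emph{weak mode} if
  $\limsup_{\delta\to0}J^\delta(v)/J^\delta(z)\le1$ for all $v\in X$.  A
  point $z\in X$ is a \emph{generalised strong mode} if for every sequence
  $\delta_n\to0$ there are $z_n\to z$ with
  $J^{\delta_n}(z_n)/J^{\delta_n}_*\to1$.  A MAP estimator clearly has
  both properties.  Conversely, a weak mode is seen to be a MAP estimator
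  by taking $v$ to be a MAP estimator, and a generalised strong mode is a
  MAP estimator by Theorem~\ref{t:MAP}\,ii).
\end{remark}


\section{Application to Lipschitz Potentials}\label{s:Lip}

Lemma~\ref{l:balls} holds for every radius.  Under the original hypotheses
of \cite{DLSV13} it therefore gives an error bound as well as a limit.

\begin{proposition}\label{p:rate}
  Suppose that $\Phi\ge M$ and that $\Phi$ is Lipschitz on bounded sets,
  and let $z^*$ minimise $I$.  There is $L\ge0$ such that, for all
  $\delta\in(0,1]$,
  \begin{equation*}
    J^\delta(z^*)\ge\e^{-3L\delta}J^\delta_*,
  \end{equation*}
  and every $z\in X$ with $J^\delta(z)\ge J^\delta(z^*)$ is within
  distance $\delta$ in $X$ of a point $b\in E$ with
  $I(b)\le\min I+3L\delta$.
\end{proposition}

\begin{proof}
  Let $K$ be the supremum of $\Phi$ over $B^1(z^*)$, put
  $R=(\|z^*\|_E^2+2(K-M))^{1/2}$, and let $L$ be a Lipschitz constant for
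  $\Phi$ on $D=\{u\in X:\|u\|_X\le\kappa R+2\}$.  Suppose that
  $J^\delta(z)\ge J^\delta(z^*)$.  Then $B^\delta(z)$ has positive
  measure, and with $b$ as in Lemma~\ref{l:balls} we have
  \begin{equation*}
    \e^{-K-\frac12\|z^*\|_E^2}\le Q^\delta(z^*)\le Q^\delta(z)
    \le\e^{-M-\frac12\|b\|_E^2}.
  \end{equation*}
  Hence $\|b\|_E\le R$, so $D$ contains $b$, $B^\delta(z)$ and
  $B^\delta(z^*)$.  It follows that $\Phi\le\Phi(z^*)+L\delta$ on
  $B^\delta(z^*)$ and $\Phi\ge\Phi(b)-2L\delta$ on $B^\delta(z)$.  Using
  these bounds in place of $K$ and $M$ gives
  \begin{equation*}
    \e^{-\min I-L\delta}\le Q^\delta(z^*)\le Q^\delta(z)
    \le\e^{-I(b)+2L\delta}\le\e^{-\min I+2L\delta}.
  \end{equation*}
  Thus $I(b)\le\min I+3L\delta$ and
  $J^\delta(z)\le\e^{3L\delta}J^\delta(z^*)$.  Taking the supremum over
  all such $z$ completes the proof.
\end{proof}


\end{document}
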